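# Order-Optimal Storage–Speed Trade-off of Gradient Coding for Smooth Convex Learning with Independent Heterogeneous Stragglers

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can distributed training converge when each data partition is stored $d$ times? We consider $n$ partitions with smooth convex losses and $k$ workers that respond independently in each round with known probabilities $q_i$. The error is the worst case over losses for a fixed data placement. For all $n$, $k$, $(q_i)$ and $d\in\{1,2,3,4\}$, we determine up to absolute constants the largest $s\le1$ for which one placement supports the accelerated rate $1/(sT)^2$ at every number of rounds $T$. When $n\ge k^d$, it is
$$\min\Big\{1,\ \Big[\big(\textstyle\sum_i q_i\big)^{d-1}\sum_i q_i^{5-d}\Big]^{1/4}\Big\}.$$
For $n\ge k^4$, four copies match full replication up to a constant factor, and one response per round on average suffices for the straggler-free rate of Nesterov's method. For $q_i=1/k$, three copies lose a factor of order $k^{1/4}$. In our scheme each partition is processed by one worker per round, at no more than two points, and each responder sends one vector. The converse holds for arbitrary algorithms with unlimited communication.

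## 1 Introduction

Large models are trained by spreading gradient computations over many worker nodes, whose results a master node combines. Some workers, called *stragglers*, miss the deadline of a round, and they do so at different rates. Storing the data redundantly protects against them. The basic design question is how much redundancy is needed for training to proceed as if they were absent.

*Gradient coding* [3] recovers the exact gradient in every round, which requires more copies of each partition than there are stragglers. *Approximate gradient coding* accepts a decoding error in exchange for fewer copies. Sparse random codes were studied in [4], and limits on replication in [5]. Unbiased codes with convergence guarantees were given in [6, 7].

Song and Choi [1] treated unequal straggling probabilities. They allocate weight to workers according to their odds of responding and obtain unbiased codes with fewer than two copies on average. Their later work adds quantization [2]. The rates in [1] are those of stochastic gradient descent, and the bounds do not involve the replication factor. This leaves open whether further copies can speed up convergence at all. The question is sharpest under heavy straggling: in the default experiment of [1], about one worker responds per round.

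Other work relaxes the one-round protocol. The master can broadcast the workers' progress before they encode [8], workers can rotate through their partitions [9], and old gradients can be reused to reduce variance [10]. For finite sums whose components are queried separately, accelerated variance reduction and matching lower bounds are known [11, 12, 13].

Thus one line of research optimizes the code for a given update rule, and the other optimizes the update rule without designing the replication. We optimize both. For independent stragglers with known probabilities, we prove the following.

- For smooth convex partition losses, Theorem 1 gives the optimal worst-case speed at each replication factor up to four, with no logarithmic gap. Given $k^4$ partitions, four copies always match full replication, and fewer do not in general.
- If one worker responds per round on average and $n\ge k^d$, the minimax error with $d\le4$ copies has order $T^{-d/2}$, as long as all $q_i\le\min\{1/2,1/T\}$ (Corollary 1).
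- Appendix A gives guarantees with three copies for strongly convex and for non-convex losses, assuming smooth partition losses.

Several ingredients have precedents. Klusowski and Wu [15] use signed weights that cancel covariances when counting edges from sampled vertices, and these have the form of our two-factor weights. Nested and tree-structured gradient differences appear in [16, 17]. Pulling iterates toward a snapshot is the idea of Katyusha [11]. Our main algorithmic step is a momentum rule that acts on all dyadic time scales and costs only a constant factor in total.

## 2 Preliminaries

### 2.1 Distributed Learning with Multi-Round Gradient Coding

The master minimizes
$$L(\beta)=\frac1n\sum_{j=1}^nL_j(\beta)$$
over a Euclidean or Hilbert space, where $L_j$ is the loss on partition $j$. Write $L^*=\inf L$ and $G(\beta)=(\nabla L_j(\beta))_{j=1}^n$. For a tuple $h$ of $n$ vectors, put
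$$\bar h=\frac1n\sum_jh_j,\qquad \|h\|^2=\frac1n\sum_j\|h_j\|^2 .$$

A *placement*, fixed before training, stores partition $j$ on a nonempty set $W_j\subseteq[1:k]$ of *holders*. Its *load* is $\frac1n\sum_j|W_j|$.

In each round, the master broadcasts at most two points and a control message. Worker $i$ straggles with probability $p_i\in(0,1)$, independently across workers and rounds. Otherwise it returns one linear combination of its partitions' gradients at those points. Let
$$q_i=1-p_i,\qquad Q_r=\sum_iq_i^r .$$

The lower bounds of Section 3 hold in a more generous model. There the output may be any randomized function of the straggler pattern and of all functions $L_j$ that have a holder who responded at least once.

Throughout, $C$ is a positive absolute constant that may change between occurrences, and $\asymp$ means equality up to such constants.

### 2.2 Motivations

Let $q_i=1/k$. With one copy, repeating a query for $b\le k$ rounds and reweighting the answers gives a relative variance of order $1/b$.

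Now arrange the data in a $k\times k$ grid, and let worker $i$ store row $i$ and column $i$. After $b$ rounds on the rows, the error is a combination of partition gradients with *known* coefficients. The next $b$ rounds can estimate that error from the columns, which leaves a variance of order $1/b^2$. A four-dimensional grid gives $1/b^4$.

Four copies therefore deliver one gradient with accuracy $T^{-2}$ in $T$ rounds. Acceleration, however, needs order $T$ gradients. If the rounds are divided equally among $N$ steps, the standard accelerated stochastic bound [18] is $N^{-2}+(N/T)^2N^{-1/2}$, whose minimum has order $T^{-8/7}$. To reach $T^{-2}$, we reuse each accurate estimate over many steps and control its correlation with the later iterates.

## 3 Speed-Optimal Gradient Coding

**Assumption 1** (Convexity and smoothness). Each $L_j$ is convex and has a $\mu$-Lipschitz gradient.

**Assumption 2** (Bounds at the optimum). $L$ has a minimizer $\beta^*$ with $\|\beta^*\|\le R$ and $\|G(\beta^*)\|\le\sigma$.

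For a given placement, let $\mathcal E(T)$ be the infimum, over $T$-round algorithms, of the worst-case value of $\mathbb E L(\hat\beta)-L^*$ under these assumptions. The worst case ranges over all dimensions. The algorithm knows $T,\mu,R,\sigma$ and the $p_i$. For an *order* $m\in[1:4]$, consider
$$
\begin{aligned}
(\mathbf{P1})\quad&\text{maximize } s\in(0,1]\text{ over placements of load at most }d\\
&\text{subject to }\ \mathcal E(T)\le\frac{\mu R^2+\sigma R}{(sT)^{m/2}}\quad\text{for all }T\ge1\text{ and }\mu,R,\sigma>0 .
\end{aligned}
$$
Denote the supremum by $s_m^*(d)$. Order $m=1$ is the rate of stochastic gradient descent. Order $m=4$ is the optimal first-order rate without stragglers [14], so $1/s_4^*(d)$ is the slowdown that stragglers cause.

### 3.1 Optimal Speed of Gradient Coding

For integers $1\le d\le m\le4$, give each *cell* $c=(c_1,\dots,c_d)\in[1:k]^d$ the weight
$$w_c=q_{c_1}^{\,m-d+1}q_{c_2}\cdots q_{c_d}.$$
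Let $S_{m,d}$ be the sum of the $\min\{n,k^d\}$ largest cell weights, and put
$$s_{m,d}=\min\{1,S_{m,d}^{1/m}\}.$$
If $n\ge k^d$, then $S_{m,d}=Q_1^{d-1}Q_{m-d+1}$.

**Theorem 1.** *In the model of Section 2.1 and under Assumptions 1 and 2, for all $n$, $k$, $(p_i)$ and integers $1\le d\le m\le4$,*
$$s_m^*(d)\asymp s_{m,d}.$$
*Moreover, for every $\epsilon\in(0,1]$,*
$$s_m^*(d+1-\epsilon)\le C\epsilon^{-1/m}s_{m,d},\qquad s_m^*(k)\le C\min\{1,Q_1\}. \tag{1}$$

Appendix C.4 contains the proof. For $n\ge k^4$, the theorem gives
$$s_4^*(4)\asymp s_4^*(k)\asymp\min\{1,Q_1\}.$$
Only the expected number of responders matters, however unequal the workers are. In contrast, for $q_i=1/k$, every placement of load at most $4-\epsilon$ has order-4 speed at most $C(\epsilon k)^{-1/4}$.

**Corollary 1.** *In the same setting, let $d\in[1:4]$, $n\ge k^d$, $Q_1=1$ and $\mu=R=\sigma=1$. If all $q_i\le\min\{1/2,1/T\}$, then the least value of $\mathcal E(T)$ over placements of load at most $d$ is $\asymp T^{-d/2}$. The placement may depend on $T$.*

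### 3.2 Speed-Optimal Gradient Code Construction

Fix $d\le m$.

**Data distribution.** Assign each partition $j$ to a cell $c(j)$ among the $\min\{n,k^d\}$ heaviest, so that cell $c$ receives
$$n_c\le 2nw_c/S_{m,d} \tag{2}$$
partitions. This is possible because the integer parts of these capacities sum to at least $2n-n$. Store partition $j$ on workers $c_1(j),\dots,c_d(j)$.

**Product code.** Suppose the master wants $\bar h$, where $h=G(x)$ or $h=G(x)-G(x')$. Given $v\in(0,1]$, it runs $d$ phases of $b=\lceil 3/(s_{m,d}v^{1/m})\rceil$ rounds each. Let $I_i^r$ indicate that worker $i$ responds at least once in phase $r$, and put
$$\chi_i^r=1-\frac{I_i^r}{1-p_i^b}.$$
Throughout phase $r$, worker $i$ tries to send
$$f_i^r=\frac1n\sum_{j:\,c_r(j)=i}\Big(\prod_{r'<r}\chi^{r'}_{c_{r'}(j)}\Big)h_j .$$
The master outputs
$$\mathsf{Code}_v(h)=\sum_{r=1}^d\sum_{i=1}^k\frac{I_i^r}{1-p_i^b}\,f_i^r .$$

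**Lemma 1.** *The product code uses at most $16/(s_{m,d}v^{1/m})$ rounds. It is unbiased for $\bar h$, and*
$$\mathbb E\|\mathsf{Code}_v(h)-\bar h\|^2\le v\|h\|^2 .$$

See Appendix C.1 for the proof.

**Multiscale momentum.** An *epoch* consists of $N=2^J$ steps. For $t\in[1:N]$, let the *level* $\nu(t)$ be the exponent of the largest power of two dividing $t$. Define its parent and block by
$$\pi(t)=t-2^{\nu(t)},\qquad B_t=[t:t+2^{\nu(t)}-1]\cap[1:N].$$
Binary expansion gives three facts:

- A step $t\ge1$ occurs in the chain $u,\pi(u),\pi(\pi(u)),\dots$ exactly when $u\in B_t$.
- Within one level, the blocks $B_t$ are disjoint, and so are the intervals $(\pi(t),t]$.
- Each index is the parent of at most one step of each level.

For $\nu\in[0:J]$, set
$$\omega_\nu=\frac1{16(\nu+1)^2}\ \text{ if }m\ge3,\qquad \omega_\nu=\frac1{8(J+1)}\ \text{ if }m\le2,\qquad v_\nu=\omega_\nu^24^{-\nu}.$$
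In both cases $\sum_\nu\omega_\nu\le1/8$. Define weights $\phi_{ut}$ on the edges $(u,t)$, $0\le u<t\le N$, by adding four contributions:

1. $\omega_{\nu(t)}$ on $(\pi(t),t)$, for each $t$.
2. $\omega_{\nu(t)}2^{-\nu(t)}$ on $(t-1,u)$, for each $t$ and each $u\in B_t$.
3. $1/(4N)$ on $(0,t)$, for each $t$.
4. On $(t-1,t)$, the amount that brings the total weight of edges from $[0:t-1]$ to $[t:N]$ up to one.

The first three types put at most $\frac18+\frac18+\frac14$ across each such cut, so the fourth contributes at least $\frac12$. Since every cut has weight one, $\phi$ is a unit flow from $0$ to $N$. The flow into $t$ is $\phi_t=\sum_u\phi_{ut}\in[\frac12,1]$.

> **Algorithm 1 (one epoch).**
>
> *Input:* points $y_0,z_0$, parameters $A,a,\rho>0$, and an estimate $\hat g_0$ of $\nabla L(y_0)$. Set $x_0=y_0$.
>
> *For* $t=1,\dots,N$, with $M_t=A\phi_t+a$:
> $$
> \begin{aligned}
> (\tilde y_t,\tilde z_t)&=\phi_t^{-1}\textstyle\sum_{u<t}\phi_{ut}\,(y_u,z_u),\\
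> x_t&=(A\phi_t\tilde y_t+a\tilde z_t)/M_t,\\
> \hat g_t&=\hat g_{\pi(t)}+\mathsf{Code}_{v_{\nu(t)}}\big(G(x_t)-G(x_{\pi(t)})\big),\\
> z_t&=\tilde z_t-a\hat g_t/(\rho\phi_t),\\
> y_t&=x_t+a(z_t-\tilde z_t)/M_t .
> \end{aligned}
> $$
>
> *Output:* $y^+=\big(Ay_N+a\sum_{t=1}^Ny_t\big)/(A+Na)$ and $z^+=z_N$.

This is an accelerated step whose state is averaged along the flow. In the analysis, edges of type 1 control the size of the gradient differences. Edges of types 2 and 3 control how far the iterates move while one estimation error is being reused.

Put $\tau_m(J)=2^J$ for $m\ge3$, and $\tau_m(J)=(J+1)^24^{J/m}$ for $m\le2$.

**Lemma 2.** *Let Assumption 1 hold, and let $\beta^*$ minimize $L$. Suppose $9\mu a^2\le A\rho$ and $\hat g_0=\nabla L(y_0)+\xi_0$, where $\xi_0$ is determined before the epoch and has mean zero given $y_0,z_0$. Then, given $y_0,z_0$,*
$$
\begin{aligned}
&\mathbb E\Big[(A+Na)(L(y^+)-L^*)+\frac\rho2\|z^+-\beta^*\|^2\Big]\\
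&\qquad\le A(L(y_0)-L^*)+\frac\rho2\|z_0-\beta^*\|^2+\frac{4(Na)^2}{\rho}\,\mathbb E\|\xi_0\|^2 .
\end{aligned}
$$
*The epoch uses at most $C\tau_m(J)/s_{m,d}$ rounds.*

See Appendix C.2 for the proof.

**Computation and communication load.** In phase $r$, partition $j$ is processed only by worker $c_r(j)$. The total computation per round therefore does not grow with $d$. If $m=d$ and $n\ge k^d$, then (2) shows that worker $i$ processes at most a fraction $2q_i/Q_1$ of the data per round. The encoding coefficients depend on at most $3k$ bits about *earlier* rounds. No worker needs to know who straggles in the current round.

### 3.3 Converse for Arbitrary Algorithms

**Lemma 3.** *Fix a placement and $T\ge1$. Let $P$ be a nonempty set of partitions, each with at most four holders, all of which satisfy $q_i\le\min\{1/2,1/T\}$. Define*
$$\mathcal U=\{U:U\subseteq W_j\text{ for some }j\in P\},\qquad H=\sum_{U\in\mathcal U}\prod_{i\in U}(Tq_i),$$
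*where the empty set contributes $1$. Then every $T$-round algorithm has expected error at least*
$$\frac1C\sqrt{\frac{|P|}{nH}}$$
*on some one-dimensional quadratic loss satisfying Assumptions 1 and 2 with $\mu=R=\sigma=1$.*

The proof, in Appendix C.3, hides the sign of the minimizer in noise shared by partitions with common holders.

## 4 Comparisons

The following table lists orders of magnitude for $q_i=1/k$, $k\ge2$, $n\ge k^4$ and $\mu=R=\sigma=1$.

| Load | Minimax error for $T\le k$ | Slowdown $1/s_4^*$ |
|---|---|---|
| 1 | $T^{-1/2}$ | $k^{3/4}$ |
| 2 | $T^{-1}$ | $k^{1/2}$ |
| 3 | $T^{-3/2}$ | $k^{1/4}$ |
| 4 | $T^{-2}$ | $1$ |

Earlier designs compare as follows in this setting.

- The placements of [1, 2] have load at most $1+(k-1)/n$. By (1), their slowdown is $\Omega(k^{3/4})$ under every decoder and optimizer.
- Fractional repetition [3, 4] with load $d$ forms $k/d$ groups of identical workers. Each group acts as one worker with response probability at most $d/k$, at load one. Theorem 1 gives a slowdown of $\Omega((k/d)^{3/4})$, so constant slowdown requires $d=\Omega(k)$.
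- Exact recovery in a single round with probability $1/2$ requires at least $k/2$ holders for every partition, by the union bound.

## 5 Conclusions

For smooth convex learning with independent stragglers of known probabilities, we determined the worst-case convergence speed at loads one to four up to absolute constants. With at least $k^4$ partitions, four copies give the order of speed of full replication, and no smaller load does so for all straggler profiles. A product code combined with multiscale momentum attains this speed without duplicating work within a round.

## Appendix A: Theoretical Analysis for Other Losses

The benefit of replication persists at arbitrarily high accuracy, and also against randomly shuffled placements. Call an algorithm in the protocol of Section 2.1 *zero-respecting* if its broadcast points and its output vanish in every coordinate in which all previously received vectors vanish. This class includes linear-span methods and coordinatewise methods such as Adam, started at zero.

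**Theorem 2.** *Consider losses that satisfy Assumption 1 and for which $L$ is $\lambda$-strongly convex. Let $\kappa=\mu/\lambda\ge2$.*

*(a) At load three, there is an algorithm with*
$$\mathbb EL(\hat\beta)-L^*\le(3/4)^{\lfloor T/T_0\rfloor}(L(0)-L^*),\qquad T_0=C\Big(\frac{\sqrt\kappa}{s_{3,3}}+\frac{\log(2k)}{\min_iq_i}\Big).$$

*(b) There is a quadratic loss of this kind on an infinite-dimensional Hilbert space, depending only on $n,\mu,\lambda$, such that every placement and every zero-respecting algorithm satisfy*
$$\mathbb E\|\hat\beta-\beta^*\|^2\ge e^{-4\sqrt n}\exp\big(-4\bar sT/\sqrt{\kappa-1}\big),\qquad\bar s=\min\{1,Q_1\}.$$
*If the load is at most $2-\epsilon$, the bound also holds with $\bar s=\sqrt{Q_2/\epsilon}$. The placement may be random, independently of the stragglers.*

For example, take $q_i=1/k$, $n\ge k^3$ and $\sqrt\kappa\ge k\log(2k)$. Three copies give a linear convergence exponent of order $1/\sqrt\kappa$. At load $2-\epsilon$, zero-respecting algorithms have asymptotic exponent $O(1/\sqrt{\epsilon k\kappa})$.

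**Theorem 3.** *Suppose each $L_j$ has a $\mu$-Lipschitz gradient and $L^*>-\infty$, without convexity. At load three, there is an algorithm with*
$$\mathbb E\|\nabla L(\hat\beta)\|^2\le C\Big(\frac{\mu(L(0)-L^*)}{s_{3,3}T}+\frac{\|G(0)\|^2}{(s_{3,3}T)^3}\Big).$$

For $n\ge k^3$ and $Q_1\ge1$, this is the $O(1/T)$ rate of gradient descent without stragglers. Appendices C.5 and C.6 prove the two theorems.

## Appendix B: Discussion and Limitations

**When replication helps.** If $n\ge k$ and $Q_4$ is at least a constant, Theorem 1 shows that one copy already gives constant speed. Replication changes the order of the speed only under heavy straggling. For $q_i=1/k$, constant speed at load four also requires $n=\Omega(k^4)$, because $S_{4,4}=\min\{1,n/k^4\}$.

**Worst-case data.** In Theorem 1 and Corollary 1, the hard loss depends on the placement. Their converses do not cover a random shuffle drawn after the loss is fixed. Theorem 2(b) covers that case, but only for zero-respecting algorithms and with a prefactor that depends on $n$.

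**Model.** As in [1], the $p_i$ are known and do not depend on the assigned work. Unlike [1], we require each partition loss to be smooth, and we do not require uniformly bounded gradients. The constants are not optimized, and we report no experiments.

## Appendix C: Proofs

Under Assumption 1, averaging the standard inequalities for smooth convex functions [14, Theorem 2.1.5] over the partitions gives
$$\frac1{2\mu}\|G(y)-G(x)\|^2\le L(y)-L(x)-\langle\nabla L(x),y-x\rangle\le\frac\mu2\|y-x\|^2. \tag{3}$$

### C.1 Proof of Lemma 1

Put $\chi_c=\prod_{r=1}^d\chi^r_{c_r}$. The decoding coefficient of $f_i^r$ is $1-\chi_i^r$, so the sum over phases telescopes:
$$\mathsf{Code}_v(h)=\bar h-\sum_c\chi_c\,\frac1n\sum_{j:\,c(j)=c}h_j .$$
The variables $\chi_i^r$ are independent and have mean zero. Hence $\mathbb E\chi_c=0$, and $\mathbb E\chi_c\chi_{c'}=0$ for $c\ne c'$.

For every integer $l\ge1$,
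$$\mathbb E(\chi_i^r)^2=\frac1{p_i^{-b}-1}\le\frac1{e^{bq_i}-1}\le\frac{l!}{(bq_i)^l}.$$
Taking $l=m-d+1$ in phase one and $l=1$ in the other phases gives $\mathbb E\chi_c^2\le m!/(b^mw_c)$. By Cauchy–Schwarz and (2), the variance is at most
$$\sum_c\frac{m!}{b^mw_c}\cdot\frac{n_c}{n^2}\sum_{j:\,c(j)=c}\|h_j\|^2\le\frac{2\,m!}{b^mS_{m,d}}\|h\|^2\le\Big(\frac3{bs_{m,d}}\Big)^m\|h\|^2\le v\|h\|^2 .$$
Here we used $2\,m!\le3^m$ for $m\le4$. Finally, $db\le16/(s_{m,d}v^{1/m})$ because $s_{m,d}v^{1/m}\le1$. ∎

### C.2 Proof of Lemma 2

Subtract a constant so that $L^*=0$. Define
$$
\begin{aligned}
D_t(y)&=L(y)-L(x_t)-\langle\nabla L(x_t),y-x_t\rangle,\\
e_t&=\hat g_t-\nabla L(x_t),\\
\Phi_t&=AL(y_t)+\tfrac\rho2\|z_t-\beta^*\|^2 .
\end{aligned}
$$

*Step 1: telescoping along the flow.* The updates give
$$M_ty_t=A\sum_u\phi_{ut}y_u+az_t,\qquad a\hat g_t=\rho\sum_u\phi_{ut}(z_u-z_t).$$
The function $L-D_t$ is affine and is nonpositive at $\beta^*$. Applying it to the first identity yields
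$$M_t(L-D_t)(y_t)\le A\sum_u\phi_{ut}(L-D_t)(y_u)+a\langle\hat g_t-e_t,z_t-\beta^*\rangle .$$
The second identity yields
$$a\langle\hat g_t,z_t-\beta^*\rangle=\frac\rho2\sum_u\phi_{ut}\big(\|z_u-\beta^*\|^2-\|z_t-\beta^*\|^2-\|z_t-z_u\|^2\big).$$
Substitute and sum over $t$. Flow conservation cancels $\Phi_1,\dots,\Phi_{N-1}$ and leaves
$$\Phi_N+a\sum_{t=1}^NL(y_t)\le\Phi_0+Y-X-Z-a\sum_{t=1}^N\langle e_t,z_t-\beta^*\rangle, \tag{4}$$
where the three nonnegative quantities $X,Y,Z$ are
$$X=A\sum_{u<t}\phi_{ut}D_t(y_u),\qquad Y=\sum_{t=1}^NM_tD_t(y_t),\qquad Z=\frac\rho2\sum_{u<t}\phi_{ut}\|z_t-z_u\|^2 .$$

*Step 2: smoothness.* Let $\eta=\mu a^2/(A\rho)\le1/9$. By (3), Jensen's inequality and $M_t\phi_t\ge A/4$,
$$M_tD_t(y_t)\le\frac{\mu a^2}{2M_t}\|z_t-\tilde z_t\|^2\le\frac{2\mu a^2}A\sum_u\phi_{ut}\|z_t-z_u\|^2 .$$
Hence $Y\le4\eta Z$.

*Step 3: reused errors.* Let $\xi_t$ be the error of the code call at step $t\ge1$. Then
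$$e_u=\xi_0+\sum_{t:\,u\in B_t}\xi_t .$$
Each call uses fresh rounds, so $\xi_t$ has mean zero given everything before that call, including $z_{t-1}$. Therefore
$$\mathbb E\langle\xi_t,z_u-\beta^*\rangle=\mathbb E\langle\xi_t,z_u-z_{t-1}\rangle .$$
The same identity holds for $\xi_0$, with $z_0$ in place of $z_{t-1}$.

Apply the inequality
$$a|\langle\xi,w\rangle|\le\frac{\rho\theta}4\|w\|^2+\frac{a^2}{\rho\theta}\|\xi\|^2,$$
taking $\theta$ to be the corresponding contribution of type 2 or 3 to the flow. The first terms add up to at most $Z/2$. Since $|B_t|\le2^{\nu(t)}$,
$$-a\,\mathbb E\sum_u\langle e_u,z_u-\beta^*\rangle\le\frac{\mathbb EZ}2+\frac{4(Na)^2}\rho\mathbb E\|\xi_0\|^2+\frac{a^2}\rho\sum_{t=1}^N\frac{4^{\nu(t)}}{\omega_{\nu(t)}}\mathbb E\|\xi_t\|^2 . \tag{5}$$

*Step 4: absorbing the variance.* Insert $G(y_{\pi(t)})$ between $G(x_t)$ and $G(x_{\pi(t)})$. Lemma 1 and (3) give
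$$\mathbb E\|\xi_t\|^2\le4\mu v_{\nu(t)}\,\mathbb E\big[D_t(y_{\pi(t)})+D_{\pi(t)}(y_{\pi(t)})\big].$$
The last term of (5) is therefore at most
$$4\eta A\sum_t\omega_{\nu(t)}\,\mathbb E\big[D_t(y_{\pi(t)})+D_{\pi(t)}(y_{\pi(t)})\big]\le4\eta\,\mathbb EX+\eta\,\mathbb EY .$$
For the first summand we used the edges of type 1. For the second, each parent has at most one child per level, $\sum_\nu\omega_\nu\le1/8$, $A/2\le M_t$, and $D_0(y_0)=0$.

After inserting these bounds into (4), the terms involving $X,Y,Z$ contribute the expectation of
$$(1+\eta)Y-(1-4\eta)X-\frac Z2\le\Big(4\eta(1+\eta)-\frac12\Big)Z\le0 .$$
Convexity gives $(A+Na)L(y^+)\le AL(y_N)+a\sum_tL(y_t)$, which completes the inequality.

*Step 5: number of rounds.* There are at most $2^{J-\nu}$ steps of level $\nu$. By Lemma 1, the epoch uses at most
$$\frac{16}{s_{m,d}}\sum_{\nu=0}^J2^{J-\nu}\big(2^\nu/\omega_\nu\big)^{2/m}$$
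rounds. For $m\ge3$, the sum is at most $C2^J\sum_\nu2^{-\nu/3}(\nu+1)^{4/3}\le C2^J$. For $m=2$ it equals $8(J+1)^22^J$. For $m=1$ it is at most $128(J+1)^24^J$. ∎

### C.3 Proof of Lemma 3

*A direction that responders cannot see.* Call a partition *seen* if one of its holders responds during the $T$ rounds. For each holder $i$ of a partition in $P$, put
$$\psi_i=p_i^{-T}\,\mathbf 1\{i\text{ never responds}\}-1 .$$
These variables are independent and have mean zero. Since $1-q\ge4^{-q}$ on $[0,\frac12]$ and $Tq_i\le1$,
$$0\le1+\psi_i\le4,\qquad\mathbb E\psi_i^2=p_i^{-T}-1\le4^{Tq_i}-1\le3Tq_i .$$
Let $\psi_U=\prod_{i\in U}\psi_i$ and $\psi=(\psi_U)_{U\in\mathcal U}$. Its Euclidean norm satisfies $\mathbb E\|\psi\|_2^2\le81H$.

For $j\in P$, define
$$F_j=\sum_{U\subseteq W_j}\psi_U=\prod_{i\in W_j}(1+\psi_i).$$
This variable has mean one, lies in $[0,256]$, and vanishes if $j$ is seen. Its average $\bar F$ over $P$ therefore satisfies $\Pr(\bar F\ge\frac12)\ge2^{-9}$. By Markov's inequality, the event
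$$\mathcal G=\big\{\bar F\ge\tfrac12,\ \ \|\psi\|_2\le288\sqrt H\big\}$$
has probability at least $2^{-10}$. It depends only on the straggler pattern.

*A random loss.* Set
$$x=\frac{|P|}n,\qquad\zeta=\frac1{1152\sqrt H},\qquad\alpha=\Big(\frac{2^{-13}}{17x}\Big)^{1/2},\qquad\lambda=\alpha x\zeta\le1 .$$
Draw a uniform sign $\theta$ and standard Gaussians $\gamma=(\gamma_U)_{U\in\mathcal U}$, independently of each other and of the stragglers. For $j\in P$, let $\Gamma_j=\sum_{U\subseteq W_j}\gamma_U$, and let $\bar\Gamma$ be the average of these variables. Define
$$L_j(\beta)=\frac\lambda2\beta^2-h_j\beta,\qquad h_j=\begin{cases}\alpha(\theta\zeta+\Gamma_j-\bar\Gamma),&j\in P,\\0,&j\notin P.\end{cases}$$
Then $\bar h=\lambda\theta$, so $\beta^*=\theta$ and $L(\beta)-L^*=\frac\lambda2(\beta-\theta)^2$. Also,
$$\mathbb E\|G(\beta^*)\|^2\le\mathbb E\|h\|^2\le\alpha^2x(\zeta^2+16)\le2^{-13}.$$
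The loss thus satisfies both assumptions with $\mu=R=\sigma=1$, except with probability at most $2^{-13}$.

*Indistinguishability.* Fix a straggler pattern in $\mathcal G$. Replacing $\gamma$ by $\gamma+2\zeta\psi/\bar F$ changes $\Gamma_j-\bar\Gamma$ by $-2\zeta$ for every seen $j\in P$. Hence the parameters $(+1,\gamma+2\zeta\psi/\bar F)$ and $(-1,\gamma)$ produce the same seen functions.

The shift has norm at most $4\zeta\cdot288\sqrt H=1$. By Pinsker's inequality, the laws of the seen functions under the two signs have total variation distance at most $1/2$. Every algorithm therefore has $\theta\hat\beta\le0$ with conditional probability at least $1/4$.

Consequently, with probability at least $2^{-12}-2^{-13}$, the loss is admissible and the error is at least $\lambda/2$. Some admissible loss must then have expected error at least $2^{-14}\lambda\asymp\sqrt{x/H}$. ∎

### C.4 Proofs of Theorem 1 and Corollary 1

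*Achievability.* Use the placement of Section 3.2. Put $K=s_{m,d}T/C_1$, where the absolute constant $C_1$ is chosen below. If $K<1$, output $0$, whose error is at most $\mu R^2/2\le\mu R^2K^{-m/2}$.

Otherwise, let $\bar J\ge0$ be the largest integer with $\tau_m(\bar J)\le K$. The definition of $\tau_m$ gives
$$(\bar J+1)4^{\bar J}\le\tau_m(\bar J)^m\le K^m,\qquad K^{m/2}\le\tau_m(\bar J+1)^{m/2}\le C4^{\bar J}. \tag{6}$$
Start from $y_0=z_0=0$ and run epochs $J=0,\dots,\bar J$, passing each output to the next epoch. In epoch $J$, use
$$A=4^J,\qquad a=3\cdot2^J,\qquad\rho=81\mu+4^{\bar J}K^{-m/2}\sigma/R .$$
Obtain its initial estimate as $\hat g_0=\mathsf{Code}_v(G(y_0))$, with $v=4^{\bar J-J}K^{-m}\le1$. These choices satisfy $9\mu a^2\le A\rho$ and $A+Na=4^{J+1}$.

By Lemmas 1 and 2, the total number of rounds is at most
$$\frac C{s_{m,d}}\sum_{J=0}^{\bar J}\Big(\tau_m(J)+K4^{-(\bar J-J)/m}\Big)\le\frac{CK}{s_{m,d}} .$$
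Choose $C_1$ so that this is at most $T$.

Let $\Psi_J$ be the expectation of $4^J(L(y)-L^*)+\frac\rho2\|z-\beta^*\|^2$, where $(y,z)$ is the state after $J$ epochs. By (3),
$$\|G(y)\|^2\le2\sigma^2+4\mu(L(y)-L^*).$$
Lemma 2, the bound $\rho\ge81\mu$ and (6) then give
$$\Psi_{J+1}\le\Big(1+\frac2{\bar J+1}\Big)\Psi_J+\frac{72\cdot4^{\bar J+J}\sigma^2}{\rho K^m}.$$
The additive terms sum to at most $96\cdot16^{\bar J}\sigma^2/(\rho K^m)\le96\rho R^2$, and $\Psi_0\le\rho R^2$. Thus $\Psi_{\bar J+1}\le97e^2\rho R^2$. Dividing by $4^{\bar J+1}$ and using (6), the final $y$ satisfies
$$\mathbb EL(y)-L^*\le C\big(\mu R^24^{-\bar J}+\sigma RK^{-m/2}\big)\le C(\mu R^2+\sigma R)K^{-m/2}.$$
Hence $s_m^*(d)\ge s_{m,d}/C$.

*Converse at bounded load.* If some $q_i>1/2$, then $s_{m,d}\ge1/2$ and the first bound in (1) is immediate. Assume therefore that all $q_i\le1/2$.

Let a placement of load at most $d+1-\epsilon$ satisfy the constraint of (P1) with speed $s$. If a fraction $x$ of its partitions have at most $d$ holders, its load is at least $x+(1-x)(d+1)$. Thus $x\ge\epsilon/d$.

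Divide these partitions into classes $P_r$, $r\ge1$, according to
$$\max_{i\in W_j}q_i\in(2^{-r-1},2^{-r}].$$
Apply Lemma 3 to each nonempty class with $T=2^r$, and write $\mathcal U_r$ for its family of subsets. Comparing with (P1) at $\mu=R=\sigma=1$ and squaring gives
$$s^m\frac{|P_r|}n\le C\sum_{U\in\mathcal U_r}2^{-r(m-|U|)}\prod_{i\in U}q_i . \tag{7}$$

We charge each term to a cell. Given $(r,U)$, choose $j\in P_r$ with $U\subseteq W_j$. Let $i_0$ be a holder of $j$ with the largest response probability, and put $V=U\setminus\{i_0\}$. Then $|V|\le d-1$. Let $c$ list $i_0$ exactly $d-|V|$ times, followed by $V$ in increasing order. Since $2^{-r}<2q_{i_0}$ and $|U|\le m\le4$,
$$2^{-r(m-|U|)}\prod_{i\in U}q_i\le16\,q_{i_0}^{m-|V|}\prod_{i\in V}q_i=16\,w_c .$$
The cell determines $i_0$, $r$ and $V$, so it is charged at most twice. There are at most $16n$ pairs $(r,U)$, and any $16n$ or fewer distinct cells have total weight at most $16S_{m,d}$. Summing (7) over $r$ gives
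$$s^m\epsilon/d\le CS_{m,d}.$$
Together with $s\le1$, this proves the first bound in (1). Taking $\epsilon=1$ gives $s_m^*(d)\le Cs_{m,d}$.

*Converse at arbitrary load.* We may assume $Q_1<1/2$. In $T=\lfloor1/(2Q_1)\rfloor\ge1/(4Q_1)$ rounds, nobody responds with probability at least $1/2$. Let every $L_j$ equal $\frac12(\beta-\theta)^2$, with a uniform sign $\theta$. Every algorithm then has expected error at least $1/4$. So (P1) forces $(sT)^{m/2}\le8$, and hence $s\le256Q_1$. ∎

*Corollary 1.* The upper bound is the case $m=d$, for which $S_{d,d}=Q_1^d=1$. For the lower bound, apply Lemma 3 to the partitions with at most $d$ holders. There are at least $n/4$ of them, and
$$H\le\sum_{r=0}^d\frac{(TQ_1)^r}{r!}\le eT^d .$$
∎

### C.5 Proof of Theorem 2

(a) Take $m=d=3$ and repeat the following cycle from the current point $y$. Request the phase-one messages for $G(y)$ during $\lceil\log(2k)/\min_iq_i\rceil$ rounds. With probability at least $1/2$, all workers respond, and their messages sum to $\nabla L(y)$. If some worker fails to respond, leave $y$ unchanged.

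Otherwise, let $N$ be the least power of two with $N\ge9\sqrt\kappa$. Run one epoch with
$$y_0=z_0=y,\qquad\xi_0=0,\qquad A=1,\qquad a=3/N,\qquad\rho=\lambda .$$
Lemma 2 and strong convexity give
$$4(\mathbb EL(y^+)-L^*)\le L(y)-L^*+\frac\lambda2\|y-\beta^*\|^2\le2(L(y)-L^*).$$
Each cycle thus multiplies the expected error by at most $3/4$, and it lasts at most $T_0$ rounds.

(b) We use one copy of Nesterov's chain [14] for each nonempty $P\subseteq[1:n]$. Separable chains also underlie the lower bound of [12]. The coordinates are $\beta_{P,r}$ for $r\ge1$. With the convention $\beta_{P,0}=1$, define
$$L_j(\beta)=\frac\lambda2\|\beta\|^2+\frac{\mu-\lambda}8\sum_{P\ni j}\sum_{r\ge0}(\beta_{P,r}-\beta_{P,r+1})^2 .$$
Each $L_j$ is $\lambda$-strongly convex and $\mu$-smooth. For $x=|P|/n$, the optimality equations give $\beta^*_{P,r}=e^{-ru}$, where $u>0$ solves
$$2\cosh u-2=\frac4{x(\kappa-1)}.$$
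In particular, $u\le2/\sqrt{x(\kappa-1)}\le2\sqrt n$.

Condition on the placement. Let $K_P$ count the rounds in which a holder of some partition in $P$ responds. Only such a round can extend the support in block $P$, and it does so by at most one coordinate. Hence $\hat\beta_{P,K_P+1}=0$, and Jensen's inequality gives
$$\mathbb E\|\hat\beta-\beta^*\|^2\ge\mathbb Ee^{-2u(K_P+1)}\ge e^{-4\sqrt n}\exp\Big(-\frac{4\,\mathbb EK_P}{\sqrt{x(\kappa-1)}}\Big).$$

For $P=[1:n]$, we have $\mathbb EK_P\le T\min\{1,Q_1\}$, which proves the first claim. At load at most $2-\epsilon$, at least a fraction $\epsilon$ of the partitions have a single holder. Some worker $i$ is therefore the only holder of a set $P$ with $x\ge\epsilon q_i^2/Q_2$. For this set $\mathbb EK_P=Tq_i$, which proves the second claim. ∎

### C.6 Proof of Theorem 3

Take $m=d=3$, $N=2^J$, $x_0=0$ and $\hat g_0=\mathsf{Code}_{N^{-3}}(G(0))$. For $1\le t<N$, define $\hat g_t$ by the recursion in Algorithm 1. Update
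$$x_{t+1}=x_t+\delta_t,\qquad\delta_t=-\hat g_t/(2\mu).$$
Lemma 1 and Step 5 of Appendix C.2 do not use convexity, so this takes at most $CN/s_{3,3}$ rounds.

Let $e_t=\hat g_t-\nabla L(x_t)$. Expanding $\|e_t\|^2=\|\nabla L(x_t)+2\mu\delta_t\|^2$ and using smoothness gives
$$4\mu\big(L(x_{t+1})-L(x_t)\big)\le\|e_t\|^2-\|\nabla L(x_t)\|^2-2\mu^2\|\delta_t\|^2 . \tag{8}$$
The code errors $\xi_t$ are martingale differences, so they are orthogonal in expectation. For $t\ge1$, the error $\xi_t$ occurs in at most $2^{\nu(t)}$ of the $e_u$. Lemma 1 and Cauchy–Schwarz give
$$\mathbb E\|\xi_t\|^2\le v_{\nu(t)}\,\mu^2\,2^{\nu(t)}\sum_{u=\pi(t)}^{t-1}\mathbb E\|\delta_u\|^2 .$$
The summation intervals of one level are disjoint, and $\sum_\nu4^\nu v_\nu\le1$. Hence
$$\sum_{t<N}\mathbb E\|e_t\|^2\le N^{-2}\|G(0)\|^2+\mu^2\sum_{t<N}\mathbb E\|\delta_t\|^2 .$$
Summing (8), a uniformly chosen $\hat\beta\in\{x_0,\dots,x_{N-1}\}$ satisfies
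$$\mathbb E\|\nabla L(\hat\beta)\|^2\le\frac{4\mu(L(0)-L^*)}N+\frac{\|G(0)\|^2}{N^3}.$$
Choose the largest power of two $N$ with $CN/s_{3,3}\le T$. If there is none, output $0$ and use $\|\nabla L(0)\|^2\le2\mu(L(0)-L^*)$. ∎
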